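# Adversarial Bandits with Directed Graph Feedback: Acyclic Subgraphs Cost Only a Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adversarial bandits with a fixed, strongly observable, directed feedback graph. The graph has $K$ arms and independence number $\alpha$, and its largest induced acyclic subgraph has $\mu$ vertices. For undirected graphs, $\mu=\alpha$ and the worst-case regret over $T$ rounds has order $\sqrt{\alpha T\ln(eK/\alpha)}$. For directed graphs and long horizons, existing bounds carry an extra factor of at least $\min\{\mu/\alpha,\ln(eK/\alpha)\}$ under the square root. We show that the correct factor is $\ln(e\mu/\alpha)$. It is attained by a polynomial-time policy that slows down learning on the whole in-neighborhood of a rarely observed arm. Thompson sampling attains the same Bayesian regret under every prior, without tuning. A lower bound matches these guarantees up to a universal constant for all $K,\alpha,\mu$ and $T$. Finally, the improvement requires a fixed graph: when the graph changes over time, the factor $\mu/\alpha$ can be unavoidable.

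## 1 Introduction

In the adversarial multi-armed bandit problem, a learner repeatedly picks one of $K$ arms and competes with the best arm in hindsight. Feedback graphs (Mannor and Shamir 2011) describe what else the learner sees. An edge $i\to j$ means that playing arm $i$ reveals the loss of arm $j$.

Side observations often run in one direction only. A retailer who stocks many units learns the profit of every smaller order, while a small order that sells out says little about larger ones. A seller who sets a low reserve price sees the bids needed to evaluate all higher reserves.

For undirected graphs with independence number $\alpha$, the worst-case regret at long horizons is $\Theta(\sqrt{\alpha T\ln(eK/\alpha)})$ (Eldowa et al. 2023; Chen, He, and Zhang 2023). Directed graphs have two incomparable guarantees. One is $O(\sqrt{\mu T\ln K})$, where $\mu$ is the size of the largest induced acyclic subgraph (Alon et al. 2017). The other is $O(\sqrt{\alpha T}\ln K)$ (Dann, Wei, and Zimmert 2023), the latest step on the question of Zimmert and Lattimore (2019) whether the logarithms in $K$ can be reduced. The first guarantee stops improving on the second once $\mu$ reaches $\alpha\ln K$, and the true joint dependence on $\alpha$ and $\mu$ has remained open. We determine it.

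- We give a polynomial-time policy with regret $O\big(\sqrt{\alpha T\ln(eK/\alpha)\ln(e\mu/\alpha)}\big)$. This implies both directed guarantees and recovers the undirected rate. On almost all tournaments, it improves $\sqrt T\ln K$ to $\sqrt{T\ln K\ln\ln K}$.
- We prove the same bound for the Bayesian regret of Thompson sampling under any prior over loss sequences.
- We prove a matching lower bound for every choice of $K,\alpha,\mu$ and $T$.
- We separate fixed from time-varying graphs. For $\mu\le\alpha\ln(eK/\alpha)$, time-varying graphs force the factor $\mu/\alpha$ in place of $\ln(e\mu/\alpha)$, even if they are all announced in advance.

## 2 Related Work

Mannor and Shamir (2011) bounded the regret on directed graphs using the clique cover number, and Alon et al. (2017) replaced that number by $\mu$. Kocák et al. (2014) and Alon et al. (2015) obtained bounds of order $\sqrt{\alpha T}\ln(KT)$. Zimmert and Lattimore (2019) removed $\ln T$ at the price of $\sqrt{\alpha T\ln^3K}$, which Dann, Wei, and Zimmert (2023) then improved. The recent small-loss bounds of Zhang et al. (2026) also rest on a variance factor $\alpha\ln(KT)$. These analyses use the graph through an inequality applied to each round separately. Our analysis also uses it across rounds.

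Our policy has several standard components. Tsallis regularization goes back to Audibert and Bubeck (2009), and Eldowa et al. (2023) tuned its exponent to $K/\alpha$. Implicit exploration is due to Kocák et al. (2014). The estimator for an arm without a self-loop is a shifted form of that of Zimmert and Lattimore (2019). Arm-specific learning rates appear in Agarwal et al. (2017), and Lykouris, Sridharan, and Tardos (2018) handle rarely observed arms by freezing them. Our counting lemma is related to pigeonhole arguments for observation counts (Lykouris, Tardos, and Wali 2020; Dann et al. 2020). The new step is to change learning rates on entire in-neighborhoods and charge the changes to acyclic sets.

Our Bayesian analysis uses the information ratio (Russo and Van Roy 2016), with priors over loss sequences (Bubeck et al. 2015) and general potentials (Lattimore and Szepesvári 2019). Weighting each arm's information by its probability of being observed follows Liu, Buccapatnam, and Shroff (2018). Liu, Zheng, and Shroff (2018) bounded the regret of Thompson sampling in terms of $\mu$ for stochastic losses. Our lower bound compares a null instance with a mixture over the arms of a block, as Chen, He, and Zhang (2023) do for cliques.

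## 3 Problem Formulation

### 3.1 Adversarial Bandit Model

There are $K\ge2$ arms. An adversary fixes losses $\ell_1,\dots,\ell_T\in[0,1]^K$. In round $t$, the learner draws an arm $A_t$ from a distribution $p_t$ that depends on its past observations. Its regret is
$$R_T=\mathbb E\sum_{t=1}^T\ell_t(A_t)-\min_i\sum_{t=1}^T\ell_t(i).$$

### 3.2 Graph Feedback Model

The learner knows a directed graph $G$ on the arms and observes $\ell_t(j)$ whenever $A_t\to j$. The graph is *strongly observable* if each arm has a self-loop or is observed by all other arms. We write $R_T^*(G)$ for the minimax regret.

**Definition 1.** The *independence number* $\alpha(G)$ is the largest size of a set with no edge between distinct members. The *maximum acyclic subgraph number* $\operatorname{mas}(G)$ is the largest size of a set that induces no directed cycle other than self-loops.

Two opposite edges form a cycle. Hence $\alpha(G)\le\operatorname{mas}(G)$, with equality for undirected graphs. For integers $1\le\alpha\le\mu\le K$, let $\mathcal G(K,\alpha,\mu)$ be the class of strongly observable graphs on $K$ arms with $\alpha(G)\le\alpha$ and $\operatorname{mas}(G)\le\mu$. Put
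$$L=\ln\frac{eK}{\alpha},\qquad \Lambda=\ln\Big(e\min\Big\{\frac\mu\alpha,\frac{T}{\alpha L}\Big\}\Big).$$
Unless stated otherwise, $G\in\mathcal G(K,\alpha,\mu)$ and $T\ge\alpha L$, so that $\Lambda\ge1$.

### 3.3 Randomized Policies

Under a distribution $p$, arm $i$ is observed with probability $o_p(i)=\sum_{j\to i}p(j)$. We write $o_t$ for $o_{p_t}$. Call $i$ *regular* if $o_p(i)\ge p(i)$. An irregular arm $h$ has no self-loop, so $o_p(h)=1-p(h)$ and $p(h)>1/2$. There is therefore at most one. A regular arm with $o_p(i)<1/2$ has a self-loop.

Throughout, we use the parameters
$$M=\lceil L\rceil+1,\quad b=\frac1M,\quad q=1-b,\quad\gamma=\frac LT,\quad \phi(z)=\max\{1,(32\mu z)^{-1/4}\}.$$
They satisfy $b\le\frac12\le q$. Since $M\le3L$ and $(K/\alpha)^b\le e$, we also have
$$MK^b\alpha^q\le 8.2\,\alpha L.\tag{1}$$

**Proposition 1.** *Let $p$ be a distribution and $z(i)=o_p(i)+\gamma$. Then*
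$$\sum_{i\text{ regular}}\frac{\gamma\,p(i)}{z(i)}\le\sqrt{\frac{2\alpha L}{T}},\qquad\sum_{i\text{ regular}}\frac{p(i)^{1+b}}{z(i)\,\phi(z(i))}\le24\,\alpha^q\Lambda.$$

The second sum is the usual variance of importance weighting, discounted by $\phi$ on arms observed with probability below about $1/\mu$. Our main task is to show that a policy can afford this discount. The proof is in Appendix A.1.

## 4 Algorithms

Each arm $j$ has an integer counter $k(j)$ and a *temperature*, or inverse learning rate,
$$\beta_j=\beta\,2^{b\,k(j)},\qquad\text{where }\ \beta=\sqrt{17\,T\alpha^q\Lambda/(MK^b)}.$$
For $Y\in\mathbb R^K$, let
$$\Phi(Y,k)=\min_p\Big\{\langle Y,p\rangle-M\sum_j\beta_j\,p(j)^q\Big\},$$
where $p$ ranges over distributions. Denote the minimizer by $P(Y,k)$. Define the thresholds $\theta_r=16^{-r}/(2\mu)$ for integers $r\ge1$.

**Algorithm 1: Neighborhood Heating.** Start from $Y=0$ and $k=0$. In each round $t$:

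1. **Heating.** Set $p=P(Y,k)$. While there are a self-looped arm $i$ and an $r\ge1$ with
$$o_p(i)+\gamma\le\theta_r\quad\text{and}\quad k(i)<rM,$$
add one to $k(j)$ for every $j\to i$ with $k(j)<rM$, and recompute $p=P(Y,k)$. We call this a *raise of scale $r$ triggered by $i$*.
2. **Sampling.** Set $p_t=p$ and play $A_t\sim p_t$.
3. **Estimation.** If there is an irregular arm $h$, set $y_t(h)=1$ and
$$Z_t=\frac{(1-\ell_t(h))\mathbf 1\{A_t\ne h\}}{1-p_t(h)}.$$
Otherwise set $Z_t=0$. For each regular arm $j$, set
$$y_t(j)=\frac{\ell_t(j)\mathbf 1\{A_t\to j\}}{o_t(j)+\gamma}+Z_t.$$
Add $y_t$ to $Y$.

Only the triggering arm needs a higher temperature in the current round. Heating its in-neighbors too is cheap, because their total probability is at most $\theta_r$. It also limits future raises. An arm that points to many earlier triggers is already hot, so the triggers of one scale split into few acyclic sets.

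**Thompson sampling** applies when $(\ell_1,\dots,\ell_T)$ is drawn from a known prior, with arbitrary dependence across arms and rounds. Let $A^*$ be the best arm in hindsight, with ties broken by a fixed rule. Let $\mathcal F_t$ be the history before round $t$. The policy plays $p_t(i)=\mathbb P(A^*=i\mid\mathcal F_t)$.

## 5 Regret Analysis

We begin with a general bound for Algorithm 1 and then treat fixed and time-varying graphs in turn. Let $\beta_{t,j}$ be the temperature of arm $j$ when $A_t$ is drawn.

**Proposition 2.** *Algorithm 1 makes at most $rM\mu$ raises of scale $r$. In every round, each regular arm satisfies $\beta_{t,j}\ge\beta\,\phi(o_t(j)+\gamma)$. Moreover, for every arm $i$ and every realization,*
$$\sum_{t=1}^T\big(\langle p_t,y_t\rangle-y_t(i)\big)\le3\beta MK^b+\sum_{t=1}^T\sum_j\frac{p_t(j)^{1+b}\,y_t(j)^2}{\beta_{t,j}}.$$

Without heating, the first term would be $\beta MK^b$. The discount in Proposition 1 thus costs only a factor of three in this term. The proof is in Appendix A.2.

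### 5.1 Fixed Graph

Our two main upper bounds are proved in Appendices A.3 and A.4.

**Theorem 1.** *For every loss sequence, Algorithm 1 has regret $R_T\le73\sqrt{\alpha TL\Lambda}$.*

**Theorem 2.** *For every prior, Thompson sampling satisfies*
$$\mathbb E\sum_{t=1}^T\big(\ell_t(A_t)-\ell_t(A^*)\big)\le20\sqrt{\alpha TL\Lambda}.$$

The next theorem shows that this rate is optimal. All lower bounds are proved in Appendices A.5 and A.6.

**Theorem 3.** *There is a universal constant $c>0$ with the following property. For all $K\ge2$, $1\le\alpha\le\mu\le K$ and $T\ge\alpha L$,*
$$c\sqrt{\alpha TL\Lambda}\ \le\max_{G\in\mathcal G(K,\alpha,\mu)}R_T^*(G)\ \le\ 73\sqrt{\alpha TL\Lambda}.$$
*For $T<\alpha L$, the maximum lies between $cT$ and $T$. The lower bounds hold for graphs with all self-loops.*

For $T\ge\mu L$, the worst-case regret is therefore
$$\Theta\Big(\sqrt{\alpha T\,\ln\frac{eK}\alpha\,\ln\frac{e\mu}\alpha}\Big).$$
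We also obtain a statement about each individual graph.

**Corollary 1.** *Let $G$ be any strongly observable graph, with $\alpha=\alpha(G)$ and $\mu=\operatorname{mas}(G)$. For $T\ge K\ln(eK)$ and a universal $c>0$,*
$$c\sqrt T\ln(e\mu)\le R_T^*(G)\le73\sqrt{\alpha TL\ln(e\mu/\alpha)}.$$

At these horizons, a family of graphs with bounded independence number has regret of order $\sqrt T\ln K$ if and only if $\operatorname{mas}(G)=K^{\Omega(1)}$. For example, a uniformly random tournament with self-loops has $\alpha=1$ and, with high probability, $\mu=O(\ln K)$ (Erdős and Moser 1964). Its regret is then $O(\sqrt{T\ln K\ln\ln K})$.

### 5.2 Time-Varying Graphs

Suppose now that round $t$ uses a graph $G_t$ and that the learner knows the whole sequence.

**Theorem 4.** *Let $\mu\le\alpha L$ and $T\ge KL$. There are graphs $G_1,\dots,G_T\in\mathcal G(K,\alpha,\mu)$ with all self-loops for which the minimax regret is at least $c\sqrt{\mu TL}$, where $c>0$ is universal.*

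Take $\alpha=1$ and $\mu\le\ln K$. The bound $O(\sqrt{\mu T\ln K})$ of Alon et al. (2017), which allows changing graphs, is then tight. For a fixed graph, the tight rate is $\sqrt{T\ln K\ln(e\mu)}$. Consequently, no argument that applies equally to changing graphs can prove Theorem 1.

## 6 Computation

The distribution $P(Y,k)$ is given by
$$p(j)=\Big(\frac{qM\beta_j}{Y(j)+\nu}\Big)^M,\tag{2}$$
where $\nu>-\min_jY(j)$ is the unique number that makes the coordinates sum to one. Finding $\nu$ is a monotone root search in one variable. Computing all observation probabilities takes $O(K^2)$ operations.

A raise of scale $r$ requires $\theta_r\ge\gamma\ge1/T$, so only $O(\ln T)$ scales occur. By Proposition 2, the whole run contains $O(\mu L\ln^2T)$ raises. Algorithm 1 therefore performs $T+O(\mu L\ln^2T)$ root searches, each followed by $O(K^2)$ operations. It needs only upper bounds on $\alpha(G)$ and $\operatorname{mas}(G)$. The size of any partition into bidirected cliques is a valid choice of $\mu$.

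## 7 Conclusion

We have determined the worst-case regret of strongly observable directed feedback as a joint function of the number of arms, the independence number, the maximum acyclic subgraph number and the horizon. At long horizons, a fixed directed graph costs a factor $\ln(e\mu/\alpha)$ in squared regret over an undirected one, while a changing graph can cost $\mu/\alpha$.

Two questions remain. Theorem 3 is tight over each class of graphs, but Corollary 1 leaves a gap for individual graphs, and a combinatorial parameter closing it would be of interest. It would also be useful to have an efficient adversarial policy that, like Thompson sampling, needs no bounds on $\alpha$ and $\mu$.

## Appendix A: Proofs

We need two known facts and three lemmas. For a set $S$ of arms, we write $p(S)=\sum_{i\in S}p(i)$.

**Fact 1** (Motzkin and Straus 1965). *Take an undirected graph on $S$ with independence number at most $\alpha$, and weights $p\ge0$. The sum of $p(i)p(j)$ over ordered pairs $(i,j)$ that are equal or adjacent is at least $p(S)^2/\alpha$.*

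**Fact 2** (Auer et al. 2002, Theorem 5.1). *The minimax regret of the bandit problem with $N\ge2$ arms is at least $\frac1{20}\min\{T,\sqrt{NT}\}$.*

**Lemma 1.** *Let $i_1,\dots,i_N$ be self-looped arms, with repetitions allowed, and let $D\ge1$ be an integer. Suppose that for each $u$, fewer than $D$ indices $v<u$ satisfy $i_u\to i_v$. Then $N\le D\mu$.*

*Proof.* Color the indices in increasing order with $D$ colors, so that $u$ avoids the color of every $v<u$ with $i_u\to i_v$. Within a color class, the arms are distinct because they have self-loops. Every edge between two of them goes from the earlier to the later one. Each class is therefore acyclic and has at most $\mu$ members. ∎

**Lemma 2.** *The minimizer $p=P(Y,k)$ is given by (2), and the following hold.*

*(a) For every $y\ge0$,*
$$\Phi(Y+y,k)\ge\Phi(Y,k)+\langle p,y\rangle-\sum_j\frac{p(j)^{1+b}y(j)^2}{\beta_j}.$$

*(b) Let $k'$ be obtained by adding one to the counters in a set $S$. Let $\beta'_j$ be the new temperatures and $p'=P(Y,k')$. Then $p'\le2p$ coordinatewise, and*
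$$\Phi(Y,k')\ge\Phi(Y,k)-\sum_{j\in S}\beta'_j\,p'(j)^q.$$

*Proof.* For $u>0$, let $\psi_j(u)=\min_{x\ge0}(ux-M\beta_jx^q)$. The minimizer is $x_j(u)=(qM\beta_j/u)^M$, and
$$\psi_j'(u)=x_j(u),\qquad\psi_j''(u)=-\frac{x_j(u)^{1+b}}{q\beta_j}.$$
For every $\nu>-\min_jY(j)$, weak duality gives
$$\Phi(Y,k)\ge\sum_j\psi_j(Y(j)+\nu)-\nu.$$
Equality holds when $\sum_jx_j(Y(j)+\nu)=1$. This proves (2). Fix this value of $\nu$.

For (a), apply weak duality to $Y+y$ with the same $\nu$. For $u\ge Y(j)+\nu$ we have $x_j(u)\le p(j)$, so $\psi_j''(u)\ge-2p(j)^{1+b}/\beta_j$. Taylor's theorem gives the claim.

For (b), keep $\nu$ fixed at first. The expression (2) then doubles on $S$ and is unchanged elsewhere. Restoring the sum to one can only increase $\nu$, so $p'\le2p$. Evaluating the old objective at $p'$ gives
$$\Phi(Y,k)\le\Phi(Y,k')+M\sum_{j\in S}(\beta_j'-\beta_j)p'(j)^q.$$
Finally, $M(\beta'_j-\beta_j)=M(1-2^{-b})\beta'_j\le\beta'_j$. ∎

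The third lemma concerns Thompson sampling. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and
$$\delta_t(i,j)=\mathbb E_t\ell_t(i)-\mathbb E_t[\ell_t(i)\mid A^*=j],$$
with $\delta_t(i,j)=0$ if $p_t(j)=0$.

**Lemma 3.** *For all arms $i$ and $j$,*
$$p_t(j)^q\,o_t(i)\,\delta_t(i,j)^2\le M\big(p_t(j)^q-\mathbb E_t\,p_{t+1}(j)^q\big).$$

*Proof.* We may assume $p_t(j)>0$. Given $\mathcal F_t$, the action is independent of the losses. Let $U_a$ be the density of the observation produced by arm $a$ given $\mathcal F_t$. Let $V_a$ be its density given also $A^*=j$. Bayes' rule gives
$$\mathbb E_t[p_{t+1}(j)^q\mid A_t=a]=p_t(j)^q\int U_a^bV_a^q.$$
By the weighted AM–GM inequality, $U_a^bV_a^q\le2b\sqrt{U_aV_a}+(1-2b)V_a$. Also, $\int\sqrt{U_aV_a}\le1-\frac12\mathrm{TV}(U_a,V_a)^2$, where TV is the total variation distance. Hence
$$\int U_a^bV_a^q\le1-b\,\mathrm{TV}(U_a,V_a)^2.$$
If $a\to i$, the observation includes $\ell_t(i)\in[0,1]$, so $\mathrm{TV}(U_a,V_a)\ge|\delta_t(i,j)|$. Averaging over $a\sim p_t$ finishes the proof. ∎

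### A.1 Proof of Proposition 1

Let $S_x$ be the set of regular arms with $o_p(i)\le x$. We claim that
$$p(S_x)\le\min\{1,2\alpha x\}.$$
This is trivial for $x\ge1/2$. For $x<1/2$, all arms of $S_x$ have self-loops. Apply Fact 1 to the undirected graph underlying $G$ on $S_x$. Each adjacent pair has an edge in at least one direction, so
$$x\,p(S_x)\ge\sum_{i\in S_x}p(i)o_p(i)\ge\frac{p(S_x)^2}{2\alpha}.$$
This proves the claim. The function $\min\{1,2\alpha x\}$ is the distribution function of the uniform law on $[0,1/(2\alpha)]$. Integrating over level sets therefore gives, for every continuous nonincreasing $f\ge0$,
$$\sum_{i\text{ regular}}p(i)f(z(i))\le2\alpha\int_\gamma^{\gamma+1/(2\alpha)}f(z)\,dz.\tag{3}$$

For the first bound, take $f(z)=\gamma/z$. Since $\ln(1+x)\le\sqrt x$, the right side of (3) equals
$$2\alpha\gamma\ln\Big(1+\frac1{2\alpha\gamma}\Big)\le\sqrt{2\alpha\gamma}.$$

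For the second bound, take $f(z)=z^{b-1}/\phi(z)$, which is nonincreasing because $b\le1/2$. Regular arms satisfy $p(i)^b\le z(i)^b$, and $\gamma\le1/\alpha$. By (3), the sum is at most
$$2\alpha\Big(\frac2\alpha\Big)^b\int_\gamma^{2/\alpha}\frac{dz}{z\phi(z)}.$$
Since $\phi\ge1$, the integral is at most $\ln(2T/(\alpha L))$. Extending it down to $0$ and splitting at $1/(32\mu)$ shows that it is also at most $4+\ln(64\mu/\alpha)$. The integral is thus at most $8.2\Lambda$, and $2\sqrt2\cdot8.2\le24$. ∎

### A.2 Proof of Proposition 2

*Number of raises.* Suppose that $i$ triggers a raise of scale $r$. Its counter is below $rM$, and counters never decrease. So $k(i)$ was incremented by every earlier raise of scale $r$ whose trigger $i'$ satisfies $i\to i'$. There are fewer than $rM$ such raises. Lemma 1 now bounds the number of raises of scale $r$ by $rM\mu$. Only finitely many scales have $\theta_r\ge\gamma$, so the heating loop terminates.

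*Temperatures.* Let $j$ be regular and $z=o_t(j)+\gamma$. If $z>\theta_1=1/(32\mu)$, then $\phi(z)=1$ and there is nothing to prove. Otherwise $j$ has a self-loop. Let $r$ be the largest index with $z\le\theta_r$. The loop has ended, so $k(j)\ge rM$ and $\beta_{t,j}\ge2^r\beta$. Since $z>\theta_{r+1}=16^{-r}/(32\mu)$, we have $\phi(z)\le2^r$.

*Cost of raises.* Consider a raise of scale $r$ on a set $S$, and let $p'$ be the distribution after it. The new temperatures on $S$ are at most $2^r\beta$. By Lemma 2(b), $p'(S)\le2\theta_r$ and the raise decreases $\Phi$ by at most
$$2^r\beta\sum_{j\in S}p'(j)^q.$$
Collect the numbers $p'(j)$, $j\in S$, over all raises of scale $r$. Each arm takes part in at most $rM$ of these raises, so there are at most $rMK$ numbers. Their sum is at most $rM\mu\cdot2\theta_r=rM16^{-r}$. By Hölder's inequality, the sum of their $q$-th powers is at most
$$(rMK)^b(rM16^{-r})^q\le rMK^b4^{-r}.$$
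All raises together therefore decrease $\Phi$ by at most $\beta MK^b\sum_{r\ge1}r2^{-r}=2\beta MK^b$.

*Telescoping.* Initially, $\Phi(0,0)=-\beta MK^b$. At the end, evaluating the objective at the point mass on $i$ gives $\Phi\le\sum_ty_t(i)$. In between, $\Phi$ changes only through raises and through the updates $Y\leftarrow Y+y_t$. Applying Lemma 2(a) to each update gives the stated inequality. ∎

### A.3 Proof of Theorem 1

Fix the losses, let $\mathbb E_t$ condition on the past, and write $z_t(j)=o_t(j)+\gamma$. Let $c_t=\mathbb E_tZ_t$. Each regular arm satisfies
$$\mathbb E_ty_t(j)=\ell_t(j)+c_t-\frac{\gamma\,\ell_t(j)}{z_t(j)}.$$
If $h$ is irregular, then $c_t=1-\ell_t(h)$, so $y_t(h)=\ell_t(h)+c_t$. By Proposition 1, for every arm $i$,
$$\langle p_t,\ell_t\rangle-\ell_t(i)\le\mathbb E_t\big[\langle p_t,y_t\rangle-y_t(i)\big]+\sqrt{2\alpha L/T}.$$

For regular $j$, we have $\mathbb E_ty_t(j)^2\le2/z_t(j)+2\,\mathbb E_tZ_t^2$. If $h$ exists, then $\mathbb E_tZ_t^2\le1/(1-p_t(h))$ and $\sum_{j\ne h}p_t(j)^{1+b}\le1-p_t(h)$. All temperatures are at least $\beta$. The temperature bound of Proposition 2 and the second bound of Proposition 1 give
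$$\mathbb E_t\sum_j\frac{p_t(j)^{1+b}y_t(j)^2}{\beta_{t,j}}\le\frac{48\alpha^q\Lambda+3}{\beta}\le\frac{51\alpha^q\Lambda}\beta.$$
Proposition 2 now yields
$$R_T\le3\beta MK^b+\frac{51T\alpha^q\Lambda}\beta+\sqrt{2\alpha LT}.$$
By the choice of $\beta$, the first two terms sum to $2\sqrt{153\,MK^b\alpha^qT\Lambda}$. By (1), this is at most $71\sqrt{\alpha TL\Lambda}$, and the theorem follows. ∎

### A.4 Proof of Theorem 2

The conditional regret of round $t$ is $\sum_ip_t(i)\delta_t(i,i)$. Write $z_t(i)=o_t(i)+\gamma$. Define the information gain
$$g_t(i)=p_t(i)^q\,o_t(i)\,\delta_t(i,i)^2\,\mathbf 1\{i\text{ is regular in round }t\}.$$
Let $\tau_1,\dots,\tau_K$ be stopping times with values in $\{1,\dots,T,\infty\}$. Telescoping Lemma 3 from these times and applying Hölder's inequality gives
$$\mathbb E\sum_i\sum_{t\ge\tau_i}g_t(i)\le M\,\mathbb E\sum_{i:\tau_i<\infty}p_{\tau_i}(i)^q\le MK^b\,\mathbb E\Big[\Big(\sum_{i:\tau_i<\infty}p_{\tau_i}(i)\Big)^q\Big].\tag{4}$$
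Taking every $\tau_i=1$ bounds the total expected gain by $MK^b$.

*Gain on rarely observed arms.* Fix $\theta<1/2$ and mark arms as follows. At the start of each round $t$, while some unmarked regular arm $i$ has $o_t(i)\le\theta$, select the first such arm and mark all its unmarked in-neighbors. These include $i$ itself. Let $\tau_j$ be the round in which $j$ is marked, or $\infty$ if it never is.

A selected arm points to no earlier selected arm. By Lemma 1 with $D=1$, there are at most $\mu$ selections. Each marks a set of current probability at most $\theta$, so $\sum_{j:\tau_j<\infty}p_{\tau_j}(j)\le\mu\theta$. A regular arm with $o_t(i)\le\theta$ has $\tau_i\le t$. Hence (4) gives
$$\mathbb E\sum_{t,i}g_t(i)\mathbf 1\{o_t(i)\le\theta\}\le MK^b(\mu\theta)^q.$$
For $u\ge1$, the inequality $\phi(z_t(i))>u$ implies $o_t(i)\le1/(32\mu u^4)$. Integrating over $u$ gives
$$\mathbb E\sum_{t,i}g_t(i)\phi(z_t(i))\le MK^b\Big(1+\int_1^\infty\frac{du}{\sqrt{32}\,u^2}\Big)\le1.2\,MK^b.\tag{5}$$

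*Regular arms.* Drop the indices for a regular arm. Since $|\delta|\le1$ and $o/z\le\sqrt{o/z}$,
$$p\delta=p\delta\,\frac{\gamma+o}{z}\le\frac{\gamma p}z+\sqrt{g\,\phi(z)}\sqrt{\frac{p^{1+b}}{z\phi(z)}}.$$
Sum over arms and rounds, take expectations and apply Cauchy–Schwarz. By Proposition 1 and (5), regular arms contribute at most
$$\sqrt{2\alpha LT}+\sqrt{28.8\,MK^b\alpha^qT\Lambda}.$$

*The irregular arm.* Suppose that $h$ is irregular in round $t$. We have $\sum_jp_t(j)\delta_t(h,j)=0$ and $o_t(h)=1-p_t(h)$. Therefore
$$\big(p_t(h)\delta_t(h,h)\big)^2=\Big(\sum_{j\ne h}p_t(j)\delta_t(h,j)\Big)^2\le\sum_jp_t(j)^q\,o_t(h)\,\delta_t(h,j)^2.$$
By Lemma 3, the expected sum of these terms over all rounds is at most $MK^b$. Irregular arms thus contribute at most $\sqrt{TMK^b}$.

By (1), the total regret is at most $(1.5+15.4+2.9)\sqrt{\alpha TL\Lambda}$. ∎

### A.5 A General Lower Bound

All our lower bounds come from one construction. It hides a good arm and gives each action an excess loss proportional to an upper bound on the information it reveals.

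Let $N,n\ge1$, $m\ge2^{21}$ and $T\ge n$. Put $\tau=\lfloor T/n\rfloor\ge T/(2n)$ and $H_n=\sum_{d=1}^n1/d$. Split the first $n\tau$ rounds into $n$ phases of length $\tau$. Split the arms into $N$ *parts*, and give each arm a *rank* in $\{0,\dots,n\}$. Each part must contain exactly $m$ arms of each positive rank, and these $m$ arms form a *block*. The *depth* of arm $a$ in phase $s$ is
$$d_s(a)=\max\{1,\operatorname{rank}(a)-s+1\}.$$

**Proposition 3.** *Suppose that in every round of phase $s$, each edge $a\to a'$ with $\operatorname{rank}(a')\ge s$ lies within one part and satisfies $d_s(a')\ge d_s(a)/2$. Then the minimax regret is at least*
$$\frac1{203}\min\Big\{\frac{TH_n}n,\ \sqrt{NTH_n\ln m}\Big\}.$$
*If $T\ge Nn^2\ln m$, the second term attains the minimum.*

*Proof.* We use random losses, so it suffices to consider a deterministic learner. Set
$$\lambda=\frac{\ln m}{40},\qquad\varepsilon=\min\Big\{\frac15,\sqrt{\frac{\lambda Nn}{8\tau H_n}}\Big\},\qquad W=\frac{\varepsilon\tau H_n}2.$$
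For $t$ in phase $s$, let $w_t(a)=\varepsilon/d_s(a)$. This is constant on each block $B$, and we write $w_t(B)$ for its value there. A block of rank $j$ is *live* through round $t_B=j\tau$. Note that $\sum_{t\le t_B}w_t(B)=\varepsilon\tau H_j$.

We enlarge the feedback, which can only help the learner. Playing $a$ in phase $s$ reveals all arms of rank below $s$. It also reveals every live block in the part of $a$ whose depth is at least $d_s(a)/2$. Since $\sum_{d'\ge d/2}(d')^{-2}\le4/d$,
$$\sum_{B\text{ live and revealed by }a}w_t(B)^2\le4\varepsilon\,w_t(a).\tag{6}$$

*Instances.* Under $\mathbb P_0$, the losses in the first $n\tau$ rounds are independent Bernoulli variables with means $\frac12+w_t(a)$. For an arm $a$ in a block $B$, the law $\mathbb P_a$ is the same through round $t_B$, except that $\ell_t(a)$ has mean $\frac12-w_t(a)$. After round $t_B$, all losses under $\mathbb P_a$ are zero. The expected regret against $a$ under $\mathbb P_a$ is
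$$\mathcal R_a=\mathbb E_a\sum_{t\le t_B}\big(w_t(A_t)+w_t(B)-2w_t(B)\mathbf 1\{A_t=a\}\big).$$
Every summand is nonnegative.

Let $I_t(B)$ be the sum of $w_u(B)^2$ over the rounds $u\le t$ in which $B$ is live and revealed. Let $\sigma_B$ be the first round with $I_t(B)\ge\lambda$, or $t_B$ if there is none. Define
$$X_B=\sum_{t\le\sigma_B}\big(w_t(A_t)+w_t(B)\big),\qquad F_a=\sum_{t\le\sigma_B}w_t(B)\mathbf 1\{A_t=a\}.$$
Then $\mathcal R_a\ge\mathbb E_a[\min\{X_B,W\}-2F_a]$, and $\sum_{a\in B}F_a\le2W$.

*Change of measure.* Let $D_a$ be the likelihood ratio of $\mathbb P_a$ to $\mathbb P_0$ for the observations through round $\sigma_B$. Distinct arms have independent losses under $\mathbb P_0$. So, for distinct $a,a'\in B$, the product of their likelihood ratio processes is a martingale, and $\mathbb E_0D_aD_{a'}=1$.

One observation of $a$ with $w=w_t(a)\le1/5$ contributes a factor with second moment
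$$1+\frac{4w^2}{\frac14-w^2}\le e^{20w^2}.$$
The squared likelihood ratio times $e^{-20I_t(B)}$ is therefore a supermartingale. Since $I_{\sigma_B}(B)\le\lambda+\varepsilon^2$, we obtain $\mathbb E_0D_a^2\le e^{0.8}\sqrt m\le3\sqrt m$.

Let $\rho=(3/\sqrt m)^{1/2}\le1/20$. The two moment bounds and Cauchy–Schwarz give
$$\mathbb E_0\Big|\frac1m\sum_{a\in B}D_a-1\Big|\le\rho,\qquad\frac1m\sum_{a\in B}\mathbb E_0D_aF_a\le\rho\Big(\mathbb E_0\sum_{a\in B}F_a^2\Big)^{1/2}\le2\rho W.$$
It follows that
$$\frac1m\sum_{a\in B}\mathcal R_a\ge\mathbb E_0\min\{X_B,W\}-5\rho W\ge\mathbb E_0\min\{X_B,W\}-\frac W4.\tag{7}$$

*Counting blocks.* At least $Nn/2$ blocks have rank $j\ge n/2$, and each of them has $\varepsilon\tau H_j\ge W$. Fix an outcome under $\mathbb P_0$. Let $t^*\le n\tau$ be the last round with $\sum_{t\le t^*}w_t(A_t)<W$, or $0$ if there is none.

Suppose that one of these blocks has $X_B<W$. Then $\sigma_B<t_B$ and $\sigma_B\le t^*$, so $I_{t^*}(B)\ge\lambda$. By (6), $\sum_BI_{t^*}(B)\le4\varepsilon W$. The number of such blocks is therefore at most $4\varepsilon W/\lambda\le Nn/4$.

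On every outcome, then, at least half of the blocks of rank at least $n/2$ have $X_B\ge W$. Averaging (7) over the blocks of rank at least $n/2$ shows that some arm has
$$\mathcal R_a\ge\frac W4=\frac{\varepsilon\tau H_n}8\ge\min\Big\{\frac{TH_n}{80n},\ \frac18\sqrt{\frac{NTH_n\ln m}{640}}\Big\}.$$
This implies the stated bound. ∎

### A.6 Proofs of Theorem 3, Theorem 4 and Corollary 1

The upper bounds follow from Theorem 1 and the trivial bound $T$.

Every graph has minimax regret at least $\sqrt T/4$. To see this, give arm 1 independent fair bits and all other arms the complementary bits. The expected regret is $\frac12\mathbb E|S_T|$, where $S_T$ is a simple random walk. Hölder's inequality gives $\mathbb E|S_T|\ge(\mathbb ES_T^2)^{3/2}/(\mathbb ES_T^4)^{1/2}\ge\sqrt{T/3}$.

*Theorems 3 and 4 when $K/\alpha<2^{42}$.* Here $L\le31$, and $\Lambda\le L$ whenever $T\ge\alpha L$. Both theorems reduce to a lower bound of order $\min\{T,\sqrt{\alpha T}\}$. Take $\alpha$ disjoint bidirected cliques with self-loops. For $\alpha=1$, use the preceding paragraph. For $\alpha\ge2$, give equal losses to the arms of each clique and apply Fact 2.

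For the rest of these two proofs, assume $K/\alpha\ge2^{42}$. Set $N=\alpha$ and $m=\lfloor\sqrt{K/\alpha}\rfloor\ge2^{21}$, so that $L/3\le\ln m\le L$. For any $n\le m$, the blocks use $\alpha nm\le K$ arms. The remaining arms join the first part with rank $0$.

*Theorem 3.* Put an edge $a\to a'$ exactly when the two arms are in the same part and $d_1(a)\le d_1(a')$. This graph has all self-loops and independence number $\alpha$, and it satisfies the hypothesis of Proposition 3. An acyclic set contains at most one arm for each part and each value of $d_1$, so $\operatorname{mas}(G)\le\alpha n$.

If $T<\alpha L$, take $n=1$. Proposition 3 then gives regret at least $T/(203\sqrt3)$.

If $T\ge\alpha L$, let $x=\min\{\mu/\alpha,\,T/(\alpha L)\}$ and $n=\lfloor\sqrt x\rfloor$. Then $n\le m$, $\alpha n\le\mu$ and $T\ge\alpha n^2\ln m$. Also,
$$H_n\ge\max\{1,\tfrac12\ln x\}\ge\Lambda/3.$$
Proposition 3 gives regret at least $\sqrt{\alpha TL\Lambda}/609$. ∎

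*Theorem 4.* Take $n=\min\{m,\,2^{\lfloor\mu/\alpha\rfloor}-1\}$. In phase $s$, put an edge $a\to a'$ exactly when the two arms are in the same part and
$$\lfloor\log_2d_s(a)\rfloor\le\lfloor\log_2d_s(a')\rfloor.$$
Use the last graph in any leftover rounds. Each graph has all self-loops and independence number $\alpha$. Its acyclic sets have size at most $\alpha(\lfloor\log_2n\rfloor+1)\le\mu$.

Every edge satisfies $d_s(a')\ge d_s(a)/2$, and $T\ge KL\ge\alpha n^2\ln m$. Moreover,
$$H_n\ge\ln(n+1)\ge\min\Big\{\frac L3,\ \Big\lfloor\frac\mu\alpha\Big\rfloor\ln2\Big\}\ge\frac{\mu}{3\alpha}.$$
Proposition 3 gives regret at least $\sqrt{\mu TL}/609$. ∎

*Corollary 1.* If $\mu<2^{42}$, the bound $\sqrt T/4$ suffices. Otherwise take $N=1$ and $n=m=\lfloor\sqrt\mu\rfloor$. Order a largest acyclic set so that all edges between its distinct members point forward. Assign ranks $1,\dots,n$ to its first $n$ consecutive groups of $m$ arms, and rank $0$ to every other arm of $G$.

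Edges between arms of positive rank never decrease the rank, and arms of rank $0$ always have depth $1$. So Proposition 3 applies. Since $T\ge n^2\ln m$ and $H_n\ge\ln m\ge\frac13\ln(e\mu)$, the regret is at least $\sqrt T\ln(e\mu)/609$. ∎
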